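# Optimal control of elliptic diffusions with time-bounded temporal logic specifications at nearly the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the cost of maximizing the probability that a diffusion satisfies a dense-time specification over a finite horizon. The diffusion is smooth and uniformly elliptic, a bounded control acts on its drift, and the atomic propositions are the signs of $P$ regular functions. First, we compute the optimal probability to accuracy $\varepsilon$ from $\varepsilon^{-2-o(1)}$ exactly simulated and monitored trajectories, when $P$, the number of control directions, the signal-to-noise ratio and a regularity bound are fixed. The count does not depend on the formula, the number of clocks or the state dimension. For a fixed system, the same count per decision yields an $\varepsilon$-optimal controller. Second, for constant noise, half-space propositions and a fixed bound on the whole drift, we approximate the optimal probability in randomized polynomial time, in the real-number model, for all metric temporal logic formulas with unary time constants. Finally, for a scalar system and $\ln^5(1/\varepsilon)\le P\le1/\varepsilon$, we show that $P^{\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))}$ calls to a monitor of the specification are necessary and sufficient.

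## I. Introduction

A controller for a noisy system must often complete a task with deadlines, and a natural objective is the probability that it does. Evaluating this probability for a given controller is cheap: $O(\varepsilon^{-2})$ simulated trajectories give accuracy $\varepsilon$, whatever the task and the dimension. Maximizing it looks far more expensive, because dynamic programming must track the state together with everything the task requires the controller to remember. In this paper, we show that for nondegenerate noise, a finite horizon and fixed system parameters, maximization needs only $\varepsilon^{-2-o(1)}$ trajectories.

Such tasks are written in metric temporal logic (MTL) [1] or in its fragment, metric interval temporal logic (MITL) [2]. Fu and Topcu [3] treat the control problem through the product of a Markov chain approximation with a deterministic timed automaton. This product is exponential in the state dimension and in the number of clocks, and they leave error bounds and scalability open. Reference [4] shows that, for nested formulas, the sampled semantics need not even converge to the dense-time one. Reference [5] develops complete certificates for temporal properties of diffusions, and [6] enforces probabilistic constraints by shrinking the predicates. Among simulation methods, sparse sampling [7] is independent of the state space but exponential in the number of decisions. Multilevel Picard methods [8], [9] nearly attain the Monte Carlo rate for semilinear equations with Lipschitz data, and [10]–[12] study their reach and limits. Those results concern finite-dimensional Markov problems. A temporal specification is instead a discontinuous function of the whole path, whose labels may change infinitely often in bounded time.

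Our bounds differ from these in that they hold uniformly over *all* measurable properties of the timed behavior. For smooth, uniformly elliptic systems with bounded drift control and regular predicates, Theorem 1 bounds the number of exact trajectories needed for the value, and Theorem 2 constructs a controller. Theorem 3 counts real arithmetic operations instead, for constant noise and half-space predicates. Theorem 4 shows, for a scalar system and algorithms that see the specification only through a monitor, that the dependence on the number of predicates is optimal up to a constant in the exponent.

Our approach uses no automaton and no grid. We start from the backward stochastic differential equation for the value [13]. A perturbation of the state that is undone before the next region boundary is invisible to the specification. A localized derivative formula in the style of Thalmaier [14] therefore gives gradients without any regularity of the specification. These gradients blow up like the inverse distance to the boundary, which just fails to be integrable along the path. The main new ingredient is a Picard iteration with a *budget* that is spent whenever the recursion branches near a boundary. The budget makes the singularity integrable and introduces only an exponentially small error. We evaluate this iteration by multilevel sampling, following [8] and [15].

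## II. Preliminaries and problem formulation

### A. The system model and timed behaviors

Time is scaled so that the horizon is $[0,1]$. From a given $x_0\in\mathbb R^n$, the state evolves by

$$dx_t=[f(x_t)+g(x_t)\theta(x_t,u_t)]\,dt+g(x_t)\,dw_t .\tag{1}$$

Here $g(x)$ is an invertible $n\times n$ matrix and $u_t$ lies in a compact set $U$. The function $\theta$ is continuous, and Lipschitz in $x$ uniformly in $u$. Two parameters describe the control.

- The *signal-to-noise ratio* $\Lambda\ge1$ bounds $|\theta|^2$. In unscaled time it is proportional to the horizon.
- The *number of control directions* $m\ge1$ bounds the rank of a Borel family of orthogonal projections $\Pi(x)$ with $\Pi(x)\theta(x,u)=\theta(x,u)$.

We use the weak formulation. Under $\mathbb P$, $w$ is a Wiener process and $x$ solves (1) with $\theta=0$. Its generator is $\mathcal L$. An *admissible control* is a $U$-valued process, progressively measurable for a filtration in which $w$ is a Wiener process. It defines the Girsanov measure $\mathbb P^u$, under which $x$ solves (1) with noise $w-\int\theta\,dt$. We have $\mathbb E(d\mathbb P^u/d\mathbb P)^2\le e^\Lambda$.

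Given *predicates* $\psi_1,\dots,\psi_P:\mathbb R^n\to\mathbb R$, the label of $x$ is $L(x)=(\operatorname{sign}\psi_p(x))_{p\le P}$. The *timed behavior* of a path is $t\mapsto L(x_t)$.

**Definition 1.** The *product state* $\xi_t$ of a continuous path consists of $t$, $x_t$ and the timed behavior on $[0,t]$. We write $\mathbb E_\xi$ for expectation over the uncontrolled continuation from $\xi$, which may run past time $1$. The time and state of $\xi$ are denoted by $t$ and $x$.

### B. Specifications

MTL formulas are built from conditions on the label by Boolean connectives and the operators $\mathcal U_I$, where $I$ is an interval with rational end-points. The formula $\varphi_1\mathcal U_I\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\le1$ with $t'-t\in I$, and $\varphi_1$ holds throughout $[t,t')$. We write $\Box_I\varphi=\neg(\top\,\mathcal U_I\neg\varphi)$. MITL excludes singular intervals.

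**Definition 2.** A *specification* is a universally measurable function $F:C([0,1];\mathbb R^n)\to[0,1]$ that depends only on the timed behavior.

The truth value of an MTL formula at time $0$ is a specification [4]. So is acceptance of the sampled behavior by a timed automaton, for any sampling interval and any number of clocks.

### C. Problem formulation

A *monitor* returns $F$ on a given path. A *rollout* from $\xi$ simulates one uncontrolled continuation exactly, together with functionals of it that do not involve $F$, and calls the monitor at most once.

**Problem 1.** Given the system, the predicates and a monitor for $F$, approximate $V=\sup_u\mathbb E^uF$ within $\varepsilon$, and find an admissible control with $\mathbb E^uF\ge V-\varepsilon$.

## III. Main result

In this section, we first express $V$ through gradients that can be sampled. We then approximate these gradients by an iteration, estimate the iterates, and bound the total cost. Two assumptions are in force, with a constant $\kappa\ge1$.

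**Assumption 1.** The functions $f,g$ are smooth and bounded, with bounded derivatives. The operator norms of $g$ and $g^{-1}$ are at most $\kappa$. For every unit vector $a$, $|\partial_af|\le\kappa$ and $\|\partial_ag\|_{\rm HS}\le\kappa$.

**Assumption 2.** Each $\psi_p$ is $C^2$, with $|g^\top\nabla\psi_p|\le\kappa$ and $|\mathcal L\psi_p|\le\kappa$. Moreover, $|g^\top\nabla\psi_p|\ge1/\kappa$ wherever $|\psi_p|\le1$.

Assumption 2 admits half-spaces and smooth bounded regions, whose boundaries may cross or touch. Put

$$Q=2mP\kappa\Lambda,\qquad d(x)=\min(1,|\psi_1(x)|,\dots,|\psi_P(x)|),\qquad \ell=\ln(1/\varepsilon)\ge1 .$$

The letters $c,C$ denote positive absolute constants. The letter $C_*$ denotes constants that depend on the system and the predicates, but never on $F$.

### A. Characterizing the satisfaction probability

Let $H(x,z)=\max_{u\in U}\theta(x,u)\cdot z$. It is positively homogeneous and $\sqrt\Lambda$-Lipschitz in $z$, and $H(x,z)=H(x,\Pi(x)z)$. By [13], the equation

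$$dY_t=-H(x_t,Z_t)\,dt+Z_t\cdot dw_t,\qquad Y_1=F$$

has a unique square-integrable solution under $\mathbb P$. The following lemma is classical.

**Lemma 1.** We have $0\le Y\le1$ and $V=Y_0$. For every admissible $u$,

$$V-\mathbb E^uF=\mathbb E^u\int_0^1[H(x_t,Z_t)-\theta(x_t,u_t)\cdot Z_t]\,dt .\tag{2}$$

*Proof.* Under $\mathbb P^u$, the drift of $Y$ is minus the nonnegative integrand in (2). The stochastic integral is a martingale, since $\mathbb E^u(\int|Z|^2)^{1/2}<\infty$ by the Cauchy–Schwarz inequality. A measurable maximizer makes the integrand vanish, and $Y_t$ is then a conditional expectation of $F$. ∎

**Lemma 2.** From any state, under any control, and for $r,h\in(0,1]$,
$$\mathbb E^u\int_t^{t+h}1\{d(x_s)\le r\}\,ds\le Q^Cr\sqrt h .$$

*Proof.* The case $r=1$ is trivial. Otherwise take $\phi$ with $\phi''=1_{[-r,r]}$ and $|\phi'|\le r$, and apply Itô's formula to $\phi(\psi_p(x_s))$. The process $\psi_p(x_s)$ has drift at most $\kappa(1+\sqrt\Lambda)$ and volatility at most $\kappa$. So the expected increment and the first-order term are at most $Q^Cr\sqrt h$ in absolute value. The second-order term is at least $(2\kappa^2)^{-1}$ times the time spent in $\{|\psi_p|\le r\}$. Sum over $p$. ∎

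**Lemma 3.** Let $\Psi$ be a bounded measurable function of $\xi_s$. There is a function $D\Psi$, defined on product states with $t<s$ and $d(x)>0$, such that $\Psi=\mathbb E\Psi+\int_0^sD\Psi(\xi_t)\cdot dw_t$. For each $h\in(0,1]$ there is a random vector $W^h$, determined by the path on $[t,t+h]$ and not involving $\Psi$, such that

$$D\Psi(\xi)=\mathbb E_\xi[\Psi W^h],\qquad \mathbb E_\xi(a\cdot W^h)^2\le36\kappa^6\Big(\frac1h+\frac P{d(x)^2}\Big)\tag{3}$$

whenever $t+h\le s$ and $|a|=1$.

*Proof.* Let $O$ be the component of $\{d>0\}$ containing $x$. For $t\le r\le s$ and $y\in O$, let $v(r,y)$ be the expectation of $\Psi$ from time $r$ and state $y$, with the behavior of $\xi$ extended by its current label. By the strong Markov property and interior parabolic regularity [16], $v$ is a bounded smooth solution of $\partial_rv+\mathcal Lv=0$ on $[t,s)\times O$.

Set $D\Psi(\xi)=g(x)^\top\nabla v(t,x)$. Until the path leaves $O$, the conditional expectation of $\Psi$ is $v(r,x_r)$, so Itô's formula identifies its martingale integrand with $D\Psi(\xi_r)$. Such intervals, started at rational times, cover almost all times by Lemma 2. This proves the first claim.

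For the second, let $J_r=(\partial x_r/\partial x)\,g(x)$ and
$$\Gamma_r=\frac1{t+h-r}+\sum_p\psi_p(x_r)^{-2}\ge1,\qquad \alpha_r=13\kappa^2\int_t^r\Gamma .$$
By Itô's formula, $\Gamma$ has drift at most $6\kappa^2\Gamma^2$ and volatility at most $2\kappa\Gamma^{3/2}$. The process $|Ja|^2$ has drift at most $3\kappa^2|Ja|^2$ and volatility at most $2\kappa|Ja|^2$. Hence $e^{-\alpha}\Gamma$ and $e^{-\alpha}\Gamma|Ja|^2$ are nonnegative local supermartingales.

Let $\tau$ be the time at which $\alpha$ reaches $1$. The first supermartingale shows that $\Gamma$ cannot blow up while $\alpha\le1$. Thus $\tau$ precedes both $t+h$ and the exit from $O$. Define
$$W_r=\int_t^r\dot\alpha\,(g^{-1}J)^\top dw,\qquad W^h=W_\tau .$$
Changing time to $\alpha$ and using the second supermartingale gives
$$\mathbb E_\xi(a\cdot W^h)^2\le13\kappa^4\,\mathbb E_\xi\int_t^\tau\Gamma|Ja|^2d\alpha\le13e\,\kappa^6\Gamma_t .$$

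Differentiating the equation for $v$ shows that $\zeta_r=J_r^\top\nabla v(r,x_r)$ is a local martingale. So is $(1-\alpha_r)\zeta_r+v(r,x_r)W_r$, because its two drift terms cancel. The interior estimate $|\nabla v|\le C_*\|\Psi\|_\infty\sqrt\Gamma$ bounds this process in $L^2$ over stopping times up to $\tau$. Therefore $\zeta_t=\mathbb E_\xi[v(\tau,x_\tau)W^h]=\mathbb E_\xi[\Psi W^h]$. ∎

### B. Picard approximation with a budget

Fix an integer $i_0\ge4$. The *price* $j(x)$ of a state is the least integer $j\ge0$ with $d(x)\ge2^{-i_0-j}$, and is infinite if $d(x)=0$. The iterates have a depth $k$ and a budget $b$. Set $Z^{k,b}=0$ if $k=0$ or $b<0$. Otherwise set

$$\begin{aligned}G^{k,b}(\xi)&=H\big(x,Z^{k-1,\,b-j(x)}(\xi)\big),\\ Z^{k,b}(\xi)&=DF(\xi)+\int_t^1D[G^{k,b}(\xi_s)](\xi)\,ds .\end{aligned}\tag{4}$$

Here $F$ is regarded as a function of $\xi_2$, so that (3) applies to it with $h=1$.

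By (3) and induction, $d\,|Z^{k,b}|$ is bounded. So is $G^{k,b}$, which vanishes where $j>b$. The stochastic Fubini theorem shows that $Y_t^{k,b}=\mathbb E_{\xi_t}[F+\int_t^1G^{k,b}(\xi_s)ds]$ satisfies $dY^{k,b}=-G^{k,b}dt+Z^{k,b}\cdot dw$.

**Lemma 4.** There is an absolute constant $C_0$ such that, if $\lambda\ge e$ and $2^{i_0}\ge Q^{C_0}\lambda$, then for all $k\ge1$ and $B\ge0$,

$$|V-Y_0^{k,B}|^2+\mathbb E\int_0^1|Z_t-Z^{k,B}(\xi_t)|^2dt\le16\,e^{2\Lambda\lambda}\big(\lambda^{-k}+2^{-B/2}\big).\tag{5}$$

*Proof.* Write $j_t=j(x_t)$, $A_t=2\Lambda\lambda\int_0^t2^{j_s/2}ds$ and $\|Z\|_A^2=\mathbb E\int_0^1e^{A_t}|Z_t|^2dt$.

By Lemma 2, from any starting state, the part of $A_1$ accumulated where $j\ge1$ has mean at most
$$2\Lambda\lambda Q^C\sum_{j\ge1}2^{j/2}\,2^{1-i_0-j}\le\tfrac12 .$$
By the Markov property, its $i$-th moment is at most $i!\,2^{-i}$ (Khasminskii's argument). Hence $\mathbb Ee^{A_1}\le2e^{2\Lambda\lambda}$. This justifies removing the localization in the two applications of Itô's formula below.

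First apply it to $e^AY^2$. Since $2|YH|\le2\Lambda Y^2+|Z|^2/2$ and $\dot A\ge2\Lambda$, we obtain $\|Z\|_A^2\le2\,\mathbb Ee^{A_1}\le4e^{2\Lambda\lambda}$.

Next let $E^{k,b}=Z-Z^{k,b}$, and apply it to $e^A(Y-Y^{k,b})^2$ for $k\ge1$ and $b\ge0$. The drifts of $Y$ and $Y^{k,b}$ differ by at most $\sqrt\Lambda\,|E_t^{k-1,b-j_t}|$. Young's inequality gives

$$|V-Y_0^{k,b}|^2+\|E^{k,b}\|_A^2\le\frac1{2\lambda}\,\mathbb E\int_0^1e^{A_t}2^{-j_t/2}\,|E_t^{k-1,b-j_t}|^2dt .\tag{6}$$

Let $S_k=\sum_{b\le B}2^{(b-B)/2}\|E^{k,b}\|_A^2$, with negative $b$ included. Multiply (6) by $2^{(b-B)/2}$ and sum over $0\le b\le B$. The factor $2^{-j_t/2}$ matches the shift in the budget, so the right-hand sides sum to at most $S_{k-1}/(2\lambda)$. Since $E^{k,b}=Z$ when $b<0$ or $k=0$,
$$S_0\le4\|Z\|_A^2,\qquad S_k\le\frac{S_{k-1}}{2\lambda}+3\cdot2^{-B/2}\|Z\|_A^2 .$$
By induction, $S_k\le4((2\lambda)^{-k}+2^{-B/2})\|Z\|_A^2$. The left side of (5) is at most $S_{k-1}/(2\lambda)$, which proves the claim. ∎

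### C. Planning with multilevel sampling

Fix $B$, and put $\gamma=1/i_0$ and $\omega(x)=\max(d(x),2^{-i_0-B})^{\gamma-1}$. We estimate the normalized gradients $z^{k,b}=d\,\Pi Z^{k,b}$ for $b\le B$. A rollout from $\xi$ proceeds as follows.

1. Simulate the uncontrolled path on $[t,t+1]$.
2. Draw $h\in\{\frac12,\frac14,\dots\}$ with probability $p_h=(2^{\gamma/2}-1)h^{\gamma/2}$.
3. Draw a branching time $s\in(t+h,t+2h]$ with density $\omega(x_s)/I$, where $I=\int_{t+h}^{t+2h}\omega(x_r)dr$.
4. Form the weights
$$M_0=d(x)\Pi(x)W^1,\qquad M=1\{s<1,\ j(x_s)\le B\}\,\frac{I\;d(x)\Pi(x)W^h}{p_h\,d(x_s)^\gamma}.$$

By (3), (4) and the homogeneity of $H$, for $k\ge1$ and $b\ge0$,

$$z^{k,b}(\xi)=\mathbb E_\xi\big[M_0F+M\,H\big(x_s,z^{k-1,b-j(x_s)}(\xi_s)\big)\big].\tag{7}$$

We claim that, with $R=Q^C\gamma^{-2}$,

$$\|M_0\|_2\le R,\qquad\sqrt\Lambda\,\|2^{-\gamma j(x_s)}M\|_2\le R .\tag{8}$$

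Indeed, (3) gives $\mathbb E_\xi|d(x)\Pi(x)W^h|^2\le Q^C/h$. Given the path up to $t+h$, Lemma 2 bounds the mean of $I$ by
$$\sum_{i\ge0}2^{(i+1)(1-\gamma)}\min(h,Q^C2^{-i}\sqrt h)\le Q^Ch^{(1+\gamma)/2}/\gamma .$$
By the Markov property, its second moment is at most twice the square of this bound. Finally, $2^{-\gamma j}\le2d^\gamma$. Hence $\|2^{-\gamma j}M\|_2^2\le Q^C\gamma^{-2}\sum_hh^\gamma/p_h\le Q^C\gamma^{-4}$, as claimed.

The estimator $\hat z_\nu^{k,b}$ has a level $\nu\ge-1$. It is zero if $\nu=-1$, $k=0$ or $b<0$. Otherwise

$$\hat z_\nu^{k,b}(\xi)=\operatorname*{avg}_{2^\nu}\,[M_0F]+\sum_{l=0}^\nu\operatorname*{avg}_{2^{\nu-l}}\big[M(H_l-H_{l-1})\big],\qquad H_l=H\big(x_s,\hat z_l^{k-1,b-j(x_s)}(\xi_s)\big).$$

Here $\operatorname{avg}_N$ averages over $N$ independent rollouts, and recursive calls use fresh randomness. Replacing $d(x)\Pi(x)W^h$ by $1$ in the outermost call, made at $\xi_0$, gives an estimator $\hat V$ of $Y_0^{k,b}$.

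**Lemma 5.** For all $\xi$ with $t<1$ and $d(x)>0$,
$$\|\hat z_\nu^{k,b}(\xi)-z^{k,b}(\xi)\|_2\le(10R/\gamma)^k\,2^{\gamma b-(1/2-\gamma)\nu},$$
and the estimator uses at most $(10/\gamma)^k2^{(1+\gamma)\nu}$ rollouts. The same bounds hold for $\hat V$.

*Proof.* We use induction on $k$. The cases $k=0$ and $b<0$ are trivial. By (8) and the induction hypothesis, for $l\ge-1$,
$$\big\|M\big(H_l-H(x_s,z^{k-1,b-j(x_s)}(\xi_s))\big)\big\|_2\le e_l:=R\,(10R/\gamma)^{k-1}2^{\gamma b-(1/2-\gamma)l}.$$
For $\nu=-1$, (7) gives $|z^{k,b}|\le R+e_{-1}\le2e_{-1}$.

For $\nu\ge0$ the means telescope, so the bias is at most $e_\nu$. The first average has standard deviation at most $R2^{-\nu/2}\le e_\nu$. The others contribute at most
$$\sum_{l=0}^\nu2^{(l-\nu)/2}(e_l+e_{l-1})\le\frac{1+\sqrt2}{1-2^{-\gamma}}\,e_\nu\le\frac5\gamma\,e_\nu .$$
The total is at most $(2+5/\gamma)e_\nu\le10e_\nu/\gamma$.

The number of rollouts satisfies
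$$N_k(\nu)\le2^\nu+\sum_{l=0}^\nu2^{\nu-l}\big(1+N_{k-1}(l)+N_{k-1}(l-1)\big),$$
and the same geometric sum gives its bound. For $\hat V$, the weight $1$ also satisfies the estimate used to prove (8). ∎

### D. Proof of convergence

Choose

$$\lambda=e+\frac\ell\Lambda,\qquad k=\Big\lceil\frac{9(\Lambda+\ell)}{\ln\lambda}\Big\rceil,\qquad B=\lceil26(\Lambda+\ell)\rceil,\tag{9}$$

and let $i_0$ be the least integer allowed in Lemma 4.

**Theorem 1.** Under Assumptions 1 and 2, there is a level $\nu$ such that, for every specification, $\|\hat V-V\|_2\le\varepsilon$ and the number of rollouts is at most
$$\varepsilon^{-2}\,(Q\ln\lambda)^{Ck}.$$
For fixed $m,P,\kappa,\Lambda$, this is $\varepsilon^{-2-O(\ln\ln\ell/\ln\ell)}$ as $\varepsilon\to0$, uniformly in the specification and in $n$.

*Proof.* With (9), the right side of (5) is at most $32e^{(2e-9)\Lambda}\varepsilon^7\le\varepsilon^7$. So $|V-Y_0^{k,B}|\le\varepsilon/2$.

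Take the least $\nu$ for which the error in Lemma 5, with $b=B$, is at most $\varepsilon/2$. Since $(1+\gamma)/(1/2-\gamma)\le2+12\gamma$, the number of rollouts is at most
$$(10R/\gamma)^{Ck}\,2^{C\gamma B}\,\varepsilon^{-2-12\gamma}.$$
We have $\ln\lambda\le1/\gamma\le C\ln(Q\lambda)$. Hence $\gamma B$ and $\gamma\ell$ are at most $Ck$, and $10R/\gamma\le(Q\ln\lambda)^C$. ∎

For fixed $Q$, Lemma 5 with $\nu=-1$ gives $|z^{k',b}|\le\varepsilon^{-o(1)}$ for all $k'\le k$ and $b\le B$. Since $26\ln2<19$, for small $\varepsilon$ we obtain

$$\|G^{k',b}\|_\infty\le\sqrt\Lambda\,2^{i_0+B}\varepsilon^{-o(1)}\le\varepsilon^{-19}.\tag{10}$$

**Theorem 2.** Fix a system and predicates satisfying Assumptions 1 and 2. For all sufficiently small $\varepsilon$ and every specification, there is a randomized sample-and-hold controller with $\mathbb E^uF\ge V-\varepsilon$. Its sampling interval is $\varepsilon^C$, and it uses $\varepsilon^{-2-o(1)}$ rollouts at each sampling time.

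*Proof.* Let $\eta=\varepsilon^{21}$ and take the sampling interval $\eta^9$. At a sampling time $t$ with $d(x_t)\ge\eta$, compute $\hat z=\hat z_\nu^{k,B}(\xi_t)$ with $L^2$ error at most $\varepsilon/\ell^2$, and hold a maximizer of $\theta(x_t,u)\cdot\hat z$. At other sampling times, hold any input. The cost follows as in Theorem 1.

Call a time $r$ *good* if the last sampling time $t\le r$ has $d(x_t)\ge\eta$ and the path stays within $\eta^3$ of $x_t$ on $[t,r]$. By Doob's inequality and Lemma 2, the remaining times have expected measure at most $C_*\eta$ under $\mathbb P^u$. Itô's formula for $Y^2$ and (2) give $\mathbb E^u\int|Z|^2\le3$. These times therefore contribute at most $C_*\sqrt\eta$ to (2).

Write $\bar Z_r=Z^{k,B}(\xi_r)$. At a good time, the integrand in (2) is at most
$$C_*\Big(|Z_r-\bar Z_r|+|\bar Z_r-\bar Z_t|+\eta^3|\bar Z_t|+\frac{|\hat z-z^{k,B}(\xi_t)|}{d(x_t)}\Big).$$
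The first term contributes at most $C_*\varepsilon^{7/2}$, by (5) and the Cauchy–Schwarz inequality.

For the second, split (4) at $s=t+\eta^2$. The part with smaller $s$ is at most $C_*\eta\varepsilon^{-19}$ at both $t$ and $r$, by (3) and (10). For larger $s$, and for $F$, the interior estimate [16] for the function $v$ of Lemma 3 gives
$$|\nabla v(r,x_r)-\nabla v(t,x_t)|\le C_*\|v\|_\infty\,\eta^{-2}\big(|x_r-x_t|+\sqrt{r-t}\big).$$
Also, $g$ is Lipschitz and $|\nabla v|\le C_*\|v\|_\infty/\eta$. So the second term is at most $C_*\varepsilon^2$. The same holds for the third, by (3) and (10).

For the last term, condition on $\xi_t$. Lemma 2, summed over dyadic distances, and the bound on the times that are not good give
$$\mathbb E^u\int_0^1\frac{1\{d(x_t)\ge\eta\}}{d(x_t)}\,dr\le C_*\ell .$$
This term contributes at most $C_*\varepsilon/\ell$. The total is below $\varepsilon$ when $\varepsilon$ is small. ∎

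### E. Implementation in polynomial time

We now remove the idealization of exact rollouts. Let $f=0$ and $g=I$. Any system with a constant invertible noise matrix and bounded Lipschitz drift takes this form after a linear change of coordinates, with the whole drift counted in $\theta$.

Let the $\psi_p$ be affine with unit gradients, so that $\kappa=1$. Suppose that their hyperplanes are distinct and avoid $x_0$. Choose $\Xi\ge1$ so that $1/\Xi$ bounds from below $d(x_0)$, the distances between parallel hyperplanes, and the sines of the angles between nonparallel ones. Let $\varphi$ be an MTL formula whose end-points are multiples of $1/T$, for an integer $T\ge1$.

Running time counts real arithmetic, elementary functions, uniform and Gaussian samples, and evaluations of $H$ and $\Pi$.

**Lemma 6.** The dense-time truth value of $\varphi$ on a Brownian path from $x_0$ can be computed, with error probability at most $\eta$, from adaptively chosen values of the path in time $(nPT\Xi|\varphi|/\eta)^C$.

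*Proof.* As in [17], we stack the $T$ time cells. Define the *tracks* $y_{p,i}(r)=\sqrt T\,\psi_p(x_{(i+r)/T})$ for $0\le i<T$ and $r\in[0,1]$. Each has standard Brownian increments. We use standard facts on Brownian zeros, bridges and hitting times [18].

Let $J$ be large and $\rho=6\sqrt J$. Except with probability $PT2^{-J}$, every track varies by less than $\rho\sqrt{|I|}$ on every dyadic interval $I$ of length at least $4^{-J}$. Call a track *active* on $I$ if its absolute value at the left end is at most $\rho\sqrt{|I|}$. Outside the exceptional event, inactive tracks have no zero in $I$. Starting from $[0,1]$, bisect every interval with at least two active tracks. Abort if such an interval has length $2^{-J}$.

*Size of the partition.* Two parallel tracks in the same cell can both be active at length $2^{-j}$ only if $2^j\le4\rho^2\Xi^2$. Any other pair has joint density at most $\Xi/r$ at time $r$. It is therefore active on the interval starting at $a2^{-j}$, $a\ge1$, with probability at most $4\rho^2\Xi/a$. The expected number of intervals is thus $(PT\Xi J)^C$. Abort also if their number exceeds $4/\eta$ times this bound.

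*Depth of the partition.* A planar Brownian motion started at $y$ enters the disc of radius $\epsilon$ about the origin within unit time with probability at most $eK_0(\sqrt2|y|)/K_0(\sqrt2\epsilon)$. The Bessel function $K_0$ is decreasing, integrable, and asymptotic to $\ln(1/r)$ at $0$.

If two nonparallel tracks in one cell are active at length $2^{-J}$, then the projection of $x$ onto the plane of their normals comes within $2\Xi\rho2^{-J/2}$ of the corner. This has probability at most $C\ln(2\Xi)/J$.

For tracks in different cells, consider each half of $[0,1]$. Their increments are independent. Given the earlier track on that half and the increments of the later one, the initial value of the later one has density at most $1$. Integrating the hitting bound over this value gives $C/J$.

So a polynomial $J$ makes the probability of the exceptional event, or of aborting at depth $J$, at most $\eta/4$.

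*Detecting zeros.* Divide each final interval into $S$ equal parts, where $S\le2^J$ is a power of two. Report a zero of its active track if the sampled signs differ. Given the values at the end-points of the partition, the track, rescaled to unit time, is a Brownian bridge. Outside the exceptional event, a missed zero requires, up to sign, end values $a,a'\in(0,2\rho]$ and a minimum in $(-\rho/\sqrt S,0]$. Since $\mathbb P(\min\le-y)=e^{-2(a+y)(a'+y)}$, this has probability at most $10\rho^2/\sqrt S$. A polynomial $S$ makes the total error at most $\eta/4$.

*Evaluating the formula.* On each final interval, at most one track has zeros. Almost surely they form a Cantor set in the interior, and between any two excursions there are excursions of both signs. By the back-and-forth argument for densely colored countable orders, this sign pattern is determined by its end signs, up to an increasing homeomorphism.

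Apply such homeomorphisms simultaneously in all cells. They preserve order and comparisons of time differences with multiples of $1/T$, hence the truth of every subformula. Call two tuples of times equivalent if a label-preserving map of this kind carries one to the other.

Cutting a final interval at three points leaves at most four pieces. Each piece is determined up to homeomorphism by boundedly many data: whether it has an interior zero and, at each end, the sign there and the sign of the adjacent excursion, if one exists. Thus the classes of triples of times are polynomially many and can be listed from a fixed finite table. The until clause involves three times, so all subformulas can be evaluated in turn on these classes. ∎

**Theorem 3.** In the setting of this subsection, a randomized algorithm computes the maximal probability of satisfying $\varphi$ in the dense-time semantics within $\varepsilon$, with probability at least $2/3$, in time
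$$C(m,P,\Lambda)\,\big(n\,|\varphi|\,T\,\Xi/\varepsilon\big)^C .$$

*Proof.* We may assume that $\varepsilon$ is small in terms of $Q$. The rollouts form a tree of Brownian paths, whose values we sample on demand by Gaussian conditioning.

*Branching times.* We have $1\le\omega\le2^{i_0+B}=\varepsilon^{-O(1)}$. So $s$ can be drawn exactly by rejection. Replace $I$ by $h$ times the average of $\omega$ at $2^{i_0+B}$ fresh uniform times in $(t+h,t+2h]$. Given the path, this is unbiased and has second moment at most $2I^2$. Hence (7) and (8) persist.

*Weights.* Let $K=128\ell$ and $h'=\min(h,d(x)^2/K)$. Replace $W^h$ by $\tilde W=(w_{t+h'}-w_t)/h'$. This multiplies $R$ by at most $\sqrt K$.

To bound the bias, take $\Psi$, $v$ and $O$ as in Lemma 3, and let $\Psi'=(v1_O)(t+h',x_{t+h'})$. This depends on the state alone, so $\tilde W$ and $W^{h'}$ both give $D\Psi'(\xi)$ exactly. Moreover, $\Psi'$ equals the conditional expectation of $\Psi$ at time $t+h'$ unless the path has left $O$, which has probability at most $2Pe^{-K/2}$. By the Cauchy–Schwarz inequality and (10), identity (7) now holds up to an error of at most
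$$Q^C\sqrt K\,e^{-K/4}\varepsilon^{-19}\le\varepsilon^{12}.$$
The proof of Lemma 5 has room for an additional bias of $2^{-\nu}$ at every level up to $\nu$. Since $K^{k/2}=\varepsilon^{-9/2-o(1)}$, the level needed for $L^2$ error $\varepsilon/3$ has $2^\nu=\varepsilon^{-11-o(1)}$. The bias is therefore absorbed, and the number $N$ of rollouts is polynomial.

*Monitor calls.* Fix a position in the recursion tree and condition on the scales $h$ along its branch. With uniform branching times, the monitored path would be Brownian. Each actual branching time has density at most $2^{i_0+j(x_s)}$ relative to the uniform one. If the call is made, the prices along the branch sum to at most $B$. On that event, the law of the monitored path is thus dominated by $2^{ki_0+B}=\varepsilon^{-O(1)}$ times Wiener measure. Lemma 6 with $\eta=2^{-ki_0-B}/(100N)$ makes all calls correct with probability $0.99$.

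The expected running time is polynomial, and we stop at $100$ times its bound. By Chebyshev's and Markov's inequalities, the total failure probability is at most $1/9+0.02$. ∎

## IV. Example

The Dubins car of [3] has horizon $10$, noise $0.5I_3$ and $|u|\le1$. With polygonal regions, it falls under Theorems 1 and 2 with $m=1$ and $\Lambda=40$, and under Theorem 3 with $m=2$ and $\Lambda=80$. Adding deadlines or nesting within this horizon does not change the bound on rollouts. At these values the constants in our proofs are far too large for practical use.

Adding regions does change the bound, and a simpler system shows that it must. Consider
$$dx=u\,dt+dw,\qquad|u|\le1,\qquad x_0=0,$$
with threshold predicates $\psi_p(x)=x-c_p$. Here $m=\kappa=\Lambda=1$.

An algorithm may call the monitor on arbitrary paths and compute without limit, but has no other access to the specification. Let $N^*(P,\varepsilon)$ be the least number of calls that suffices, for every choice of $P$ thresholds, to find $V$ within $\varepsilon$ with probability $2/3$ for every MITL formula. Throughout, $\varepsilon$ is small and $\ell^5\le P\le1/\varepsilon$.

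We first study controlled coins. For a function $\phi$ of a sequence of signs, let $\operatorname{val}(\phi)$ be its largest expectation when the mean of each successive sign is chosen adaptively in $[-\beta,\beta]$. On the binary tree of outcomes, it obeys

$$\operatorname{val}=\tfrac12(\operatorname{val}_++\operatorname{val}_-)+\tfrac\beta2\,|\operatorname{val}_+-\operatorname{val}_-| .\tag{11}$$

It is monotone, sublinear, and invariant under tree automorphisms. Write $\mathsf R$ for randomized query complexity with error $1/3$.

**Lemma 7.** Suppose $1/(4\ell)\le\beta\sqrt P\le1/2$. There are $q_0,q_1\in[0,1]$ with $q_1-q_0\ge\ell^{-2}$ and the following property. On tables $\phi:\{\pm1\}^{3P}\to\{0,1\}$, define a partial function by $\mathsf g(\phi)=a$ if $|\operatorname{val}(\phi)-q_a|\le0.8^P$. Then $\mathsf R(\mathsf g)\ge P^{1/4}$.

*Proof.* Split the coins into $P$ consecutive blocks of three. For $a=0$, the *vote* of a block is its first coin. For $a=1$, it is the majority. Let $S_a$ be the sum of the votes, and let $\bar\phi_a$ be $\frac12+S_a/(8\sqrt P)$ clipped to $[0,1]$. Draw a uniform tree automorphism $\sigma$, and then independent bits $\phi(y)$ with means $\bar\phi_a(\sigma y)$. Put $q_a=\mathbb E\operatorname{val}(\phi)$.

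*The values differ.* The law of $\operatorname{val}(\phi)$ does not depend on $\sigma$, so take $\sigma$ to be the identity. Since $\bar\phi_a$ is increasing, it is optimal to bias every coin upward. The votes are then independent, with mean $\beta$ for $a=0$ and $(3\beta-\beta^3)/2$ for $a=1$. For vote means in this range, Chebyshev's inequality shows that the sum of $P-1$ votes is at most $4\sqrt P-1$ in absolute value with probability at least $3/4$. So the expected payoff has derivative at least $3\sqrt P/32$ in the vote mean, and
$$\operatorname{val}(\bar\phi_1)-\operatorname{val}(\bar\phi_0)\ge0.045\,\beta\sqrt P .$$

As $\beta\le0.1$, one leaf changes the value of a subtree of height $i$ by at most $0.55^i$. By the Efron–Stein inequality, that value has standard deviation at most $0.8^i$, both for $\phi$ and for $\phi-\bar\phi_a$. Then (11) gives $\mathbb E\operatorname{val}(\phi-\bar\phi_a)\le\beta\sum_i0.8^i=5\beta$. Convexity and sublinearity yield $0\le q_a-\operatorname{val}(\bar\phi_a)\le5\beta$.

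Thus $q_1-q_0\ge\beta\sqrt P/25\ge\ell^{-2}$. By Chebyshev's inequality, $\mathsf g(\phi)=a$ except with probability $0.8^{4P}$.

*Few queries cannot distinguish the two laws.* The automorphism consists of independent swaps at the nodes, which we reveal as needed. Couple the two experiments for as long as their answers agree. A new query leaves the explored tree in some block. All later blocks have fresh swaps, so their votes are fair signs in both experiments, and we couple them to be equal.

Each query therefore creates at most one block with unequal votes. With $q$ queries, $|S_0-S_1|\le2q$ at each queried leaf. The answers can be coupled to differ with total probability at most $q^2/(4\sqrt P)$. For $q\le P^{1/4}$ this is at most $1/4$, whereas an algorithm for $\mathsf g$ distinguishes the laws with advantage $1/3-o(1)$. ∎

We now nest this problem, in the manner of recursive Fourier sampling [19]. We use the composition theorem of Gavinsky, Lee, Santha and Sanyal [20, Corollary 1]. It implies that $\mathsf R(\mathsf f\circ\mathsf g)\ge c\,\mathsf R(\mathsf f)\sqrt{\mathsf R(\mathsf g)}$ for partial Boolean functions, where $\mathsf f\circ\mathsf g$ applies $\mathsf f$ to the values of $\mathsf g$ on disjoint inputs.

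**Theorem 4.** For small $\varepsilon$ and $\ell^5\le P\le1/\varepsilon$,
$$P^{\,c\,\ell/\ln\ell}\le N^*(P,\varepsilon)\le P^{\,C\ell/\ln\ell}.$$
Consequently, for this system, polynomially many monitor calls in $1/\varepsilon$ suffice if and only if $P$ is at most polylogarithmic in $1/\varepsilon$.

*Proof.* The upper bound follows from Theorem 1. The last statement follows from the two bounds, since $N^*$ is nondecreasing in $P$. For the lower bound, set
$$k=\Big\lfloor\frac\ell{3\ln\ell}\Big\rfloor,\qquad h=\frac1{3Pk+1},\qquad r=\lceil10\ell\rceil,\qquad\Delta=\sqrt{h/r}\ge\frac1{\ell\sqrt P}.$$

*The diffusion produces controlled coins.* Let $\chi(x)=(-1)^{\lfloor x/\Delta\rfloor}$ and $\beta(x)=\sup_u\mathbb E_x^u\chi(x_h)$, and put $\beta=\beta(0)$.

After time $\Delta^2$, the density of Brownian motion modulo $2\Delta$ is within $2\%$ of uniform. By Pinsker's inequality, a control changes this law by at most $\Delta/2$ in total variation. So one dynamic programming step of length $\Delta^2$ at least halves the oscillation of a $2\Delta$-periodic function. Hence $|\beta(x)-\beta|\le2^{1-r}$ for all $x$.

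Pinsker's inequality also gives $\beta\le\sqrt h$. The feedback $u=\cos(\pi x/\Delta)$ has stationary density proportional to $\exp(\frac{2\Delta}\pi\sin\frac{\pi x}\Delta)$ modulo $2\Delta$, under which $\chi$ has mean at least $\Delta/3$. Thus $\beta\ge\Delta/4$, and Lemma 7 applies.

The least achievable mean of $\chi(x_h)$ is $-\beta(x+\Delta)$. By backward induction, for every table $\Phi:\{\pm1\}^{3Pk}\to\{0,1\}$, the optimal expectation of $\Phi(\chi(x_h),\dots,\chi(x_{3Pkh}))$ is within $3Pk\,2^{-r}\le\varepsilon$ of $\operatorname{val}(\Phi)$.

*Tables are MITL formulas.* Use as thresholds the multiples of $\Delta$ in $[-\ell-\Delta,\ell+\Delta]$. There are at most $2\ell^2\sqrt P+3\le P$ of them. On $[-\ell,\ell]$, the condition $\chi=1$ is a Boolean combination $\pi$ of these predicates. Read coin $i$ by the formula $\Box_{[ih,\,ih+\eta]}\pi$, and write $\Phi$ in disjunctive normal form over these formulas.

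Under every control, the path leaves $[-\ell,\ell]$ with probability at most $\varepsilon$. For a small rational $\eta>0$, it meets a threshold during a reading window with probability at most $\varepsilon$, uniformly over controls. So the resulting formula has $|V-\operatorname{val}(\Phi)|\le3\varepsilon$. A monitor call reveals one entry of $\Phi$.

*Nesting.* Let $\mathsf g_k$ be the $k$-fold composition of $\mathsf g$, with one layer for each group of $3P$ coins. The composition theorem gives $\mathsf R(\mathsf g_k)\ge(cP^{1/8})^k\ge P^{k/9}$.

The map $\operatorname{val}$ commutes with increasing affine maps and is $1$-Lipschitz in the supremum norm. By induction on $k$, there is a constant $a_k$ such that, on the domain of $\mathsf g_k$,
$$\big|\operatorname{val}(\Phi)-a_k-(q_1-q_0)^k\,\mathsf g_k(\Phi)\big|\le k\,0.8^P\le\varepsilon .$$
Since $(q_1-q_0)^k\ge\varepsilon^{2/3}>10\varepsilon$, an $\varepsilon$-approximation of $V$ determines $\mathsf g_k(\Phi)$. Therefore $N^*\ge P^{k/9}$. ∎

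**Remark 1.** The exponent $2$ in Theorem 1 is necessary even for uncontrolled Brownian motion with one predicate. Reading its sign at many times partitions the paths into MITL-definable events of probability at most $\varepsilon^4$. Accept each event independently, either all with probability $\frac12+3\varepsilon$ or all with probability $\frac12-3\varepsilon$. Approximating $V$ distinguishes the two cases, and each monitor call reveals one coin. So $\Omega(\varepsilon^{-2})$ calls are needed.

## V. Conclusions and future work

For uniformly elliptic systems with bounded drift control over a finite horizon, we have bounded the simulation cost of optimal control uniformly over all specifications of the timed behavior. The bound depends on the number of predicates, the number of control directions, the signal-to-noise ratio and a regularity constant. With these fixed, it matches the cost of verifying a single controller up to a factor $\varepsilon^{-o(1)}$.

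Several questions remain. The bound is exponential in the signal-to-noise ratio, and hence in the horizon. Theorem 3 covers only the value, and only for constant noise and half-spaces. The formulas used in Theorem 4 are exponentially long, so that theorem does not limit algorithms that inspect a short formula. Degenerate noise and unbounded horizons lie outside the present analysis.

## References

[1] R. Koymans, "Specifying real-time properties with metric temporal logic," *Real-Time Systems*, vol. 2, 1990.

[2] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *J. ACM*, vol. 43, 1996.

[3] J. Fu and U. Topcu, "Computational methods for stochastic control with metric interval temporal logic specifications," arXiv:1503.07193.

[4] M. Ikeda, Y. Yamagata, and T. Kihara, "On the metric temporal logic for continuous stochastic processes," arXiv:2308.00984.

[5] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713.

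[6] L. Ma, Z. Liu, G. Chou, and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361.

[7] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[8] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse, "Multilevel Picard iterations for solving smooth semilinear parabolic heat equations," *Partial Differ. Equ. Appl.*, vol. 2, 2021.

[9] M. Hutzenthaler, A. Jentzen, and T. Kruse, "Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities," arXiv:1912.02571.

[10] Y. Zhong, "Multilevel Picard scheme for solving high-dimensional drift control problems with state constraints," arXiv:2510.21607.

[11] M. Hutzenthaler and T. A. Nguyen, "Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton-Jacobi-Bellman equation of a stochastic control problem," arXiv:2506.23969.

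[12] "Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality," arXiv:2612.44687.

[13] N. El Karoui, S. Peng, and M. C. Quenez, "Backward stochastic differential equations in finance," *Math. Finance*, vol. 7, 1997.

[14] A. Thalmaier, "On the differentiation of heat semigroups and Poisson integrals," *Stochastics Stochastics Rep.*, vol. 61, 1997.

[15] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[16] N. V. Krylov, *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. AMS, 1996.

[17] J. Ouaknine, A. Rabinovich, and J. Worrell, "Time-bounded verification," in *Proc. CONCUR*, 2009.

[18] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, 2002.

[19] E. Bernstein and U. Vazirani, "Quantum complexity theory," *SIAM J. Comput.*, vol. 26, 1997.

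[20] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal, "A composition theorem for randomized query complexity via max conflict complexity," arXiv:1811.10752.
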